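# Free Component Analysis of Independent Samples: Lower Bounds, Thresholds & Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Free component analysis (FCA) unmixes matrices using statistics that are unchanged when all the matrices are rotated together. Wu and Nadakuditi proposed embedding scalar signals as matrices in order to use FCA wherever independent component analysis (ICA) works. We determine how far this proposal can be taken on ICA's own model of independent samples.

Consider $s$ symmetric, mildly non-Gaussian sources with kurtosis of order $c$, embedded isometrically onto $N\times M$ matrices, with $N\le M$ and $N$ large. When $sc^2$ is below a constant multiple of $M/N$, no rotation-invariant estimator is consistent, whatever its contrast, embedding or running time. ICA succeeds on the same data. The threshold is sharp up to an absolute constant: above it, we construct an invariant estimator that attains the parametric rate. Below it, for reshaped and whitened data, free kurtosis is asymptotically sufficient among all invariants. The main tool is a dimension-free inequality for product densities written in two different orthonormal bases.

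## 1 Introduction

Independent component analysis (Comon, 1994) recovers independent signals $x_1,\dots,x_s\in\mathbb R^n$ from mixtures $y=Qx$, where $Q$ is orthogonal after whitening. Its kurtosis-based version solves

$$
\max_{W\in\mathbf O(s)}\ \sum_{j=1}^s\big|\widehat c_4(w_j^Ty)\big|, \tag{1}
$$

where $\widehat c_4$ is the sample fourth cumulant. For i.i.d. samples with nonzero kurtoses and eight moments, the error is $O_P(n^{-1/2})$ (Miettinen et al., 2015).

### 1.1 From ICA to FCA via embeddings

Wu and Nadakuditi (2019) take the signals to be matrices and replace $\widehat c_4$ by free entropy or free kurtosis. For an $N\times M$ matrix, the latter is

$$
\widehat\kappa_4(X)=\frac1N\operatorname{Tr}(XX^T)^2-\Big(1+\frac NM\Big)\Big(\frac1N\operatorname{Tr}XX^T\Big)^2 .
$$

They treat scalar signals through a linear embedding, such as reshaping. On the strength of their experiments, they suggest that FCA then applies wherever ICA does. They ask which embedding is best, and whether other contrasts are more efficient.

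They also observe that their contrasts are unchanged by a common rotation $Y_i\mapsto UY_iV^T$ of the observed matrices. Every contrast built from the joint noncommutative distribution has this property. We therefore study the class of all invariant estimators.

### 1.2 Known result: Traces are universal to first order

Independent Wigner matrices converge to free semicircular elements, regardless of the entry law (Dykema, 1993), and rectangular matrices behave analogously. Reshaped i.i.d. signals thus violate the identifiability condition of Wu and Nadakuditi. The kurtosis of the entries reappears in the fluctuations of traces (Lytova and Pastur, 2009; Male et al., 2022). Local eigenvalue statistics obey the four moment theorem of Tao and Vu (2011). Bubeck and Ganguly (2018) obtain a total variation approximation for Gram matrices when $M$ is much larger than $N^3$.

These results do not decide whether invariant unmixing is possible. An invariant estimator sees the whole *joint orbit* of $(Y_1,\dots,Y_s)$, including the relative positions of all singular vectors. For square matrices, the orbit retains at least a fraction $1-1/s$ of the degrees of freedom of the data. We know of no published comparison theorem for its law when $M$ and $N$ are comparable.

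The nearest lower bounds for ICA let the number of sources grow (Auddy and Yuan, 2023), or let the sources approach a Gaussian as $n$ grows (Sokol et al., 2014). Our bound applies to two sources with a fixed law.

### 1.3 Our main finding: Invariant unmixing has a threshold

Table 1 specializes our results to sources with law

$$
\nu_r=\tfrac12N(0,1-r)+\tfrac12N(0,1+r),
$$

whose kurtosis is $3r^2$. Here $r>0$ is small and fixed, $N\to\infty$, and $\delta_0,C_0$ are absolute constants.

**Table 1: Unmixing on the two sides of the threshold.**

| | $sr^4\le\delta_0M/N$ | $sr^4\ge C_0M/N$ |
|---|---|---|
| ICA | error $O_P(n^{-1/2})$ | error $O_P(n^{-1/2})$ |
| Best invariant estimator | inconsistent (Theorem 3) | error $O_P(n^{-1/2})$ (Theorem 4) |

The sources have the same free limit in both columns, so the threshold cannot be seen in that limit. In the left column, Theorem 5 identifies what does survive: one observation of the kurtosis tensor, with noise that does not shrink as $n$ grows.

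### 1.4 Insight: Product densities in incoherent bases have bounded correlation

We bound the second moment of the likelihood ratio of the orbit. This requires the correlation of a product density with a rotated copy of itself. Proposition 2 bounds that correlation, for every orthogonal matrix $O$, in terms of $\sum_{a,b}O_{ab}^4$. For a random rotation of matrices, this sum is of order one in every orthonormal basis. This is why the choice of embedding cannot help.

We borrow second-order concentration from Bobkov, Chistyakov and Götze (2017). Identifying a likelihood ratio by matching its second moment is the small subgraph conditioning method (Janson, 1995). Our fixed-degree calculation uses pairing tensors, as in Collins and Śniady (2006) and Kunisky, Moore and Wein (2024).

### 1.5 Discussion: Why do we only consider non-redundant embeddings?

Our embeddings are bijective isometries. They include reshaping, preceded by any real orthogonal transform such as a wavelet or lapped cosine transform.

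Some restriction is necessary. If each signal is placed on the diagonal of an $n\times n$ matrix, the joint spectrum lists the samples, and ICA itself becomes invariant. Our results do not cover zero padding, or the overlapping short time Fourier transform that Wu and Nadakuditi use for audio. Nor do they contradict those experiments, whose signals have dependent samples.

### 1.6 Organization

Section 2 states the results and Section 3 lists open problems. Appendix A collects standard inequalities. The proofs are in Appendices B and C.

## 2 Main result: Limits of invariant unmixing

Throughout, $C$ is an absolute constant that may change from line to line, and $r_0,\delta_0>0$ are sufficiently small absolute constants. We write $\gamma$ for standard Gaussian measure and $He_k$ for the monic Hermite polynomials. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|O\|_4^4=\sum_{a,b}O_{ab}^4$. For a function, $\|\cdot\|_2$ is the norm of $L^2(\gamma)$.

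### 2.1 Setup and assumptions

**Definition 1 (Source class).** The class $\mathcal N(r)$ consists of the symmetric laws of variance one for which

$$
m_k:=\frac{\mathbb E\,He_{2k}(x)}{(2k-1)!!}\quad\text{satisfies}\quad |m_k|\le r^k\qquad(k\ge2).
$$

For $r<1$, such a law has kurtosis $3m_2$ and has the density

$$
\ell=1+\sum_{k\ge2}m_k\frac{He_{2k}}{2^kk!} \tag{2}
$$

with respect to $\gamma$. Indeed, the series converges in $L^2(\gamma)$, and the two measures have equal moments and entire Laplace transforms.

Let $z$ be an independent standard Gaussian. The class contains two natural families.

- Scale mixtures $\sqrt{1+\sigma}\,z$ with $\mathbb E\sigma=0$ and $|\sigma|\le r$. Here $m_k=\mathbb E\sigma^k$.
- Noisy sources $\sqrt\rho\,\xi+\sqrt{1-\rho}\,z$, where $\xi$ is symmetric with variance one, $\mathbb E\xi^{2k}\le K^k(2k-1)!!$, and $(1+K)\rho\le r$. This follows from $\mathbb E He_{2k}=\rho^k\,\mathbb E(\xi+iz)^{2k}$.

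Let $s\ge2$, and let $x_1,\dots,x_s\in\mathbb R^n$ be independent. The entries of $x_j$ are i.i.d., with a law in $\mathcal N(r)$ of kurtosis $c_j$. We observe $y=Qx$, where $Q=[q_1\cdots q_s]\in\mathbf O(s)$. An *embedding* is a linear isometry $\mathcal M$ from $\mathbb R^n$ onto a space of matrices, and $Y_i=\mathcal M(y_i)$.

#### 2.1.1 The self-adjoint setting

The matrices are real symmetric of size $N\ge2$, so $n=N(N+1)/2$. The group $G=\mathbf O(N)$ acts by $Y_i\mapsto UY_iU^T$. Put $\alpha=1$ and $G_0=G$.

#### 2.1.2 The rectangular setting

The matrices are real of size $N\times M$ with $2\le N\le M$, so $n=NM$. The group $G=\mathbf O(N)\times\mathbf O(M)$ acts by $Y_i\mapsto UY_iV^T$. Put $\alpha=M/N$, and let $G_0$ be the subgroup in which $U$ and $V$ fix the all-ones vectors.

We use $G_0$ because subtracting the mean entry commutes with it. Algorithm 2 of Wu and Nadakuditi, including its centering and whitening, is therefore $G_0$-invariant for each of their contrasts. We also use their error metric,

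$$
\mathcal E(Q,\widehat A)=\inf_{P,D}\|PD\widehat A^{-1}Q-I\|_F,
$$

where $P$ is a permutation matrix and $D$ is invertible and diagonal.

### 2.2 A lower bound for every contrast and every embedding

**Proposition 2 (Correlation of rotated products).** Let $r\le r_0$. Let $\ell$ be any function of the form (2), not necessarily positive, with real coefficients $|m_k|\le r^k$. For every $n$ and every $O\in\mathbf O(n)$,

$$
\left|\int\prod_{a=1}^n\ell(x_a)\prod_{b=1}^n\ell\big((O^Tx)_b\big)\,d\gamma(x)\right|\le\exp\big(Cr^4\|O\|_4^4\big).
$$

Let $L_Q$ be the density of the data with respect to $\gamma$. Its average $\overline L_Q$ over a group is the likelihood ratio of the orbit.

**Theorem 3 (Lower bound).** Suppose that $r\le r_0$ and $sr^4\le\delta_0\min(\alpha,N)$. For every embedding and every $Q$, with the average taken over either $G_0$ or $G$,

$$
\|\overline L_Q\|_2^2\le\exp(Csr^4). \tag{3}
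$$

Consequently, if $Q$ is Haar distributed, every $G_0$-invariant estimator $\widehat A$ satisfies

$$
I(Q;\widehat A)\le Csr^4
\qquad\text{and}\qquad
\mathbb P\Big(\mathcal E(Q,\widehat A)>\frac1{16}\Big)\ge\frac12,
$$

where $I$ denotes mutual information.

**Remark.** The estimator may be randomized, and it may know the embedding and the source laws. Neither conclusion depends on $n$.

### 2.3 An invariant algorithm above the threshold

Suppose that the sources share a law with known kurtosis $c\ne0$, and put

$$
f(t)=\frac{24}{c}\big(e^{1/2}\cos t-1\big).
$$

For $g\in G$, let $O_g=\mathcal M^{-1}g\mathcal M\in\mathbf O(n)$.

**Algorithm 1 (Unmixing by searching the orbit).**

1. For $W\in\mathbf O(s)$, compute
$$
\psi(W)=\max_{g\in G}J(W,g),\qquad J(W,g)=\frac1{sn}\sum_{j=1}^s\sum_{a=1}^nf\big([O_g(w_j^Ty)]_a\big).
$$
2. Using Haar measure, form the quartic
$$
\widehat p(v)=\int(\psi(W)-0.9)_+\sum_j\langle w_j,v\rangle^4\,dW .
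$$
3. Return a maximizer $\widehat Q$ of $\sum_j\widehat p(w_j)$ over $\mathbf O(s)$.

The output depends on the data only through $\psi$, so it is $G$-invariant.

**Theorem 4 (The threshold is sharp).** Let $r\le r_0$. Suppose that the common source law lies in $\mathcal N(r)$, has $|c|\ge r^2$, and satisfies the logarithmic Sobolev inequality LSI(4) of Appendix A. There is an absolute constant $C_0$ such that, if $sr^4\ge C_0\alpha$, then for every embedding and every $Q$,

$$
\mathbb E\,\mathcal E(Q,\widehat Q)\le C_s\,n^{-1/2},
$$

where $C_s$ depends only on $s$.

**Remark.** The law $\nu_r$ meets these assumptions. Its density relative to $N(0,1+r)$ varies by a factor of at most $1+\sqrt{(1+r)/(1-r)}$, which gives LSI(4) for $r\le1/3$.

### 2.4 Free kurtosis is sufficient below the threshold

Let $\widehat\Sigma_{ij}=\langle Y_i,Y_j\rangle/n$, and let $\widehat Y=\widehat\Sigma^{-1/2}Y$ be the whitened data. The sources are centered, so no mean is subtracted here. Define the quartic form

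$$
\widehat T(w)=M\,\widehat\kappa_4\Big(M^{-1/2}\sum_iw_i\widehat Y_i\Big)-|w|^4 .
$$

**Theorem 5 (Sufficiency).** Fix $s$ and source laws in $\mathcal N(r)$, with $r\le r_0$. Use the reshaping embedding, and let $N\to\infty$ with $sr^4\le\delta_0M/N$. For each $Q$:

(a) The form $\widehat T$ converges in distribution to
$$
w\mapsto\sum_jc_j\langle q_j,w\rangle^4+2\,\Xi(w),
$$
where $\Xi$ is the centered Gaussian quartic form with covariance $\langle w,w'\rangle^4$.

(b) Let $\Lambda_Q$ be the likelihood ratio of the $G$-orbit of $\widehat Y$, relative to Gaussian data. Then
$$
\Lambda_Q-\exp\sum_j\Big(\frac{c_j}4\widehat T(q_j)-\frac{c_j^2}8\Big)\longrightarrow0
$$
in probability under both laws.

**Remark.** For deciding among finitely many mixing matrices, free entropy and higher free cumulants thus add nothing asymptotically to free kurtosis. For comparison, the classical sample kurtosis of $k$ Gaussian observations has asymptotic variance $24/k$. The variance $4$ in (a) is the value of that formula at $k=6$, although $NM$ samples were observed.

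## 3 Conclusions and Open Problems

Below the threshold $sr^4\asymp M/N$, no choice of invariant contrast or isometric bijective embedding lets FCA match ICA on independent samples. Above it, an invariant estimator can attain ICA's rate.

### 3.1 Open Problem: Efficient unmixing above the threshold

Algorithm 1 optimizes over a group of dimension of order $N^2+M^2$. We do not know whether an invariant estimator running in polynomial time can replace it.

### 3.2 Open Problem: General sources and redundant embeddings

Our proof uses both symmetry and the decay of Hermite coefficients. The threshold remains open for skewed or heavy-tailed sources. It would also be useful to know how much redundancy an embedding needs before free kurtosis becomes consistent.

## Appendix A: What do we need from concentration of measure?

A probability measure satisfies LSI($K$) if $\operatorname{Ent}(f^2)\le2K\,\mathbb E|\nabla f|^2$. The following facts are in Bakry, Gentil and Ledoux (2014).

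- The inequality passes to product measures with the same constant.
- Reweighting by a density $p$ multiplies $K$ by at most $\sup p/\inf p$.
- Uniform measure on the circle satisfies LSI(1).
- LSI($K$) implies the Poincaré inequality $\operatorname{Var}f\le K\,\mathbb E|\nabla f|^2$.
- By hypercontractivity, an eigenfunction of the associated Laplacian with eigenvalue $-\lambda$ satisfies $\|f\|_{L^d}\le(d-1)^{K\lambda/2}\|f\|_{L^2}$ for $d\ge2$.

Applying the Poincaré inequality to $f$ and to $(f-\mathbb Ef)^2$, and then Cauchy–Schwarz, gives

$$
\mathbb E|f-\mathbb Ef|^4\le18K^2\,\mathbb E|\nabla f|^4. \tag{A1}
$$

Under LSI($K$), Bobkov and Götze (1999) prove that

$$
\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{K|\nabla f|^2}. \tag{A2}
$$

If $h$ is $b$-Lipschitz, then (Aida, Masuda and Shigekawa, 1994; see also Bobkov and Götze, 1999)

$$
\mathbb Ee^{th^2}\le e^{2t\,\mathbb Eh^2}\qquad\text{for }0\le t\le\frac1{4Kb^2}. \tag{A3}
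$$

Each component of $\mathbf O(N)$ satisfies LSI($C/N$) in the Frobenius metric (Meckes, 2019, Chapter 5). The mean of $h^2$ on one component is at most twice its overall mean. Hence, on $\mathbf O(N)$,

$$
\mathbb Ee^{th^2}\le e^{4t\,\mathbb Eh^2}\qquad\text{for }0\le t\le\frac N{Cb^2}. \tag{A4}
$$

The function $U\mapsto\operatorname{Tr}(BU)$ has Laplace eigenvalue $-(N-1)/2$. For traceless symmetric $B$, the function $U\mapsto\operatorname{Tr}(AUBU^T)$ has eigenvalue $-N$. Hypercontractivity on each component gives, for both functions,

$$
\|f\|_{L^d}\le C_d\|f\|_{L^2}, \tag{A5}
$$

with $C_d$ independent of the dimension. By Minkowski's integral inequality, (A5) also holds for $(U,V)\mapsto\operatorname{Tr}(A^TUBV^T)$.

## Appendix B: Proof of Proposition 2

### B.1 Reduction to a determinant

For complex $|\sigma|<1$, put

$$
\ell_\sigma=\sum_{k\ge0}\sigma^k\frac{He_{2k}}{2^kk!}.
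$$

This is an analytic function of $\sigma$ with values in $L^2(\gamma)$. For real $\sigma$, it is the density of $N(0,1+\sigma)$ relative to $\gamma$.

Set $\varepsilon=3r\le1/2$. Let $\sigma=\varepsilon e^{i\theta}$, where $\theta$ has density

$$
1+2\sum_{k\ge2}m_k\varepsilon^{-k}\cos k\theta\ \in\ [2/3,\,4/3]
$$

relative to uniform measure on the circle. Then $\mathbb E\sigma=0$ and $\mathbb E\sigma^k=m_k$ for $k\ge2$, so $\ell=\mathbb E\ell_\sigma$.

Take independent copies $\sigma_1,\dots,\sigma_{2n}$. Their angles jointly satisfy LSI(2). Put

$$
D=\operatorname{diag}(\sigma_1,\dots,\sigma_{2n})=\operatorname{diag}(D_1,D_2),\qquad H=\begin{pmatrix}0&O\\O^T&0\end{pmatrix}.
$$

For small real parameters, Gaussian integration gives

$$
\int\prod_a\ell_{\sigma_a}(x_a)\prod_b\ell_{\sigma_{n+b}}\big((O^Tx)_b\big)\,d\gamma
=\det(I-D_1OD_2O^T)^{-1/2}=e^F,
$$

where $F=-\frac12\operatorname{Tr}\log(I-DH)$. By analyticity, this holds throughout the unit polydisc. The integral in the proposition is therefore $\mathbb Ee^F$, and it suffices to bound $\mathbb Ee^{\operatorname{Re}F}$.

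### B.2 A resolvent estimate

Let $R=(H-D)^{-1}$. This matrix is symmetric. Since $H^2=I$, we have $\|R\|\le2$ and $R=H+HDR$. Define

$$
\Delta=\sum_a\mathbb E|R_{aa}|^2,\qquad\Omega=\sum_{a,b}\mathbb E|R_{ab}|^4 .
$$

We claim that

$$
\Delta\le C\varepsilon^2\|O\|_4^4. \tag{B1}
$$

*The mean of $R$.* Let $R^{(a)}$ be $R$ with $\sigma_a$ set to zero. The resolvent identity reads

$$
R_{ab}=R^{(a)}_{ab}+\sigma_aR^{(a)}_{aa}R_{ab}.
$$

In particular, $|R^{(a)}_{aa}|\le2|R_{aa}|$. Since $\sigma_a$ is centered and independent of $R^{(a)}$,

$$
\mathbb E[\sigma_aR_{ab}]=\mathbb E\big[\sigma_a^2R^{(a)}_{aa}R_{ab}\big]. \tag{B2}
$$

Using $\sum_b|R_{ab}|^2\le4$, we obtain

$$
\|\mathbb ER-H\|_F^2=\sum_{a,b}\big|\mathbb E[\sigma_aR_{ab}]\big|^2\le16\varepsilon^4\Delta. \tag{B3}
$$

*The fluctuations of $R$.* Put $B_{ab}=|R_{ab}|^2$. This nonnegative symmetric matrix has row sums at most $4$, so $\|B\|\le4$. Also, $\mathbb E\|B\|_F^2=\Omega$. From $\partial_{\theta_k}R_{ab}=i\sigma_kR_{ak}R_{kb}$ we get

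$$
|\nabla R_{ab}|^2\le\varepsilon^2(B^2)_{ab}.
$$

Apply the Poincaré inequality and (A1) to real and imaginary parts. This gives

$$
\sum_a\mathbb E|R_{aa}-\mathbb ER_{aa}|^2\le C\varepsilon^2\,\mathbb E\operatorname{Tr}B^2=C\varepsilon^2\Omega
$$

and

$$
\sum_{a,b}\mathbb E|R_{ab}-\mathbb ER_{ab}|^4\le C\varepsilon^4\,\mathbb E\|B^2\|_F^2\le C\varepsilon^4\Omega .
$$

*Closing the inequalities.* The diagonal of $H$ vanishes, and the entries of $\mathbb ER-H$ have modulus at most $2\varepsilon\le1$. Combining (B3) with the last two displays yields

$$
\Delta\le C\varepsilon^2\Omega+16\varepsilon^4\Delta,\qquad
\Omega\le27\big(2\|O\|_4^4+16\varepsilon^4\Delta+C\varepsilon^4\Omega\big).
$$

For small $\varepsilon$, these imply $\Omega\le C\|O\|_4^4$ and then (B1). The same argument applies to $R_t=(H-tD)^{-1}$, uniformly in $0\le t\le1$.

### B.3 The exponential moment

We have $F=\frac12\int_0^1\operatorname{Tr}(DR_t)\,dt$. Applying (B2) and (B1) to $R_t$ gives

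$$
|\mathbb EF|\le C\varepsilon^4\|O\|_4^4 .
$$

The derivatives of $F$ are

$$
\partial_{\theta_a}F=\tfrac i2\sigma_aR_{aa},\qquad
\partial_{\theta_b}\partial_{\theta_a}F=-\tfrac12\sigma_aR_{aa}\mathbf 1_{a=b}-\tfrac12\sigma_a\sigma_bR_{ab}^2 .
$$

By (B1), $\mathbb E|\nabla\operatorname{Re}F|^2\le C\varepsilon^4\|O\|_4^4$. Since $|R_{aa}|\le2\varepsilon$ and $\|B\|\le4$, the Hessian has norm at most $3\varepsilon^2$. Thus $|\nabla\operatorname{Re}F|$ is $3\varepsilon^2$-Lipschitz. For small $\varepsilon$, (A2) and (A3) now give

$$
\log\mathbb Ee^{\operatorname{Re}F}\le|\mathbb EF|+4\,\mathbb E|\nabla\operatorname{Re}F|^2\le Cr^4\|O\|_4^4 .\qquad\blacksquare
$$

## Appendix C: Proofs of the main results

### C.1 Proof of Theorem 3

**Lemma 6.** There is an absolute $\delta_1>0$ such that, for every embedding and Haar distributed $g\in G_0$,

$$
\mathbb E\exp\big(\delta\|O_g\|_4^4\big)\le e^{C\delta}\qquad\text{for }0\le\delta\le\delta_1\min(\alpha,N).
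$$

*Proof.* Split the matrix space into orthogonal $G_0$-invariant blocks. In the self-adjoint setting, these are the scalar matrices and the traceless matrices. In the rectangular setting, they have sizes $1\times1$, $1\times(M-1)$, $(N-1)\times1$ and $(N-1)\times(M-1)$.

Accordingly, $O_g$ is a sum of at most four matrices. By the triangle inequality for $\|\cdot\|_4$ and Hölder's inequality, it suffices to treat each block separately.

Fix a block of dimension $m$, and let $E_a$ be the projection of $\mathcal M(e_a)$ onto it. Then $\|E_a\|_F\le1$ and $\sum_a\|E_a\|_F^2=m$. Moreover, $\sum_a\langle E_a,X\rangle^2=\|X\|_F^2$ for $X$ in the block. The contribution of the block is the matrix $O_{ab}=\langle E_a,gE_b\rangle$.

If $m=1$, then $\|O\|_4^4\le1$. Otherwise, the block consists of either the traceless symmetric matrices or, after transposing, the $p\times q$ matrices with $p\le q$ under $\mathbf O(p)\times\mathbf O(q)$. When $p=1$, including the sign from $\mathbf O(1)$ does not affect $\|O\|_4$.

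These representations are absolutely irreducible, so Schur orthogonality gives

$$
\mathbb EO_{ab}^2=\|E_a\|_F^2\|E_b\|_F^2/m .
$$

By (A5), it follows that

$$
\mathbb E\|O\|_4^4\le C. \tag{C1}
$$

Since $|O_{ab}|\le1$, the function $h=\|O\|_4^2$ satisfies $|h(O)-h(O')|\le2\|O-O'\|_F$.

*Symmetric block.* Here $\|O-O'\|_F\le2\sqrt N\|U-U'\|_F$. The claim follows from (A4) and (C1).

*Rectangular block.* For fixed $U$, the function $h$ is $2\sqrt p$-Lipschitz in $V$. For $\delta\le q/(Cp)$, (A4) and (A5) give

$$
\mathbb E_Ve^{\delta h^2}\le e^{C\delta u(U)^2},\qquad
u(U)^2:=\sum_{a,b}(\mathbb E_VO_{ab}^2)^2=q^{-2}\sum_{a,b}\|E_a^TUE_b\|_F^4 .
$$

By Jensen's inequality and (C1), $\mathbb Eu^2\le C$. If $p=1$, then $u$ is constant and we are done.

In general, $\sum_aE_aE_a^T=qI$, so $\sum_{a,b}\|E_a^TXE_b\|_F^2=q^2\|X\|_F^2$ for every $p\times p$ matrix $X$. Together with $\|E_a^TUE_b\|_F\le1$, this shows that $u$ is $2$-Lipschitz. A second use of (A4) proves the claim when also $\delta\le p/C$.

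For every block, these restrictions on $\delta$ follow from $\delta\le\delta_1\min(\alpha,N)$. $\blacksquare$

*Proof of (3).* The action of $Q$ preserves $\gamma$ and commutes with $G$, so we may take $Q=I$. Averaging over a group is an orthogonal projection in $L^2(\gamma)$. Since $G_0\subset G$, it suffices to treat $G_0$.

Write $L=\prod_jL_j(x_j)$. Proposition 2 and Lemma 6 give

$$
\|\overline L\|_2^2=\mathbb E_g\prod_{j=1}^s\langle L_j,L_j\circ O_g^T\rangle\le\mathbb E_g\exp\big(Csr^4\|O_g\|_4^4\big)\le e^{Csr^4}.
$$

This argument does not use positivity of $L$.

*Proof of the consequences.* An invariant estimator has the same law under $L_Q\gamma$ as under $\overline L_Q\gamma$. Data processing and Jensen's inequality therefore give

$$
I(Q;\widehat A)\le\mathbb E_Q\operatorname{KL}(\overline L_Q\gamma\,\|\,\gamma)\le\log\|\overline L\|_2^2\le Csr^4 .
$$

Next, consider the reference experiment in which the data are Gaussian and independent of $Q$. If $\mathcal E\le t<1$, some column of $Q$ lies within distance $t$ of the line spanned by the first row of $\widehat A^{-1}$. The squared distance from a uniform unit vector to a fixed line has law $\mathrm{Beta}((s-1)/2,1/2)$. This law stochastically dominates $\mathrm{Beta}((s-1)/2,1)$. Hence the event $\{\mathcal E\le t\}$ has reference probability at most $st^{s-1}$.

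For small $r_0$ we have $e^{Csr^4}\le2^{s/2}$. By Cauchy–Schwarz,

$$
\mathbb P(\mathcal E\le1/16)^2\le2^{s/2}\,s\,16^{1-s}\le1/4 .\qquad\blacksquare
$$

### C.2 Proof of Theorem 4

Put $\Theta=Q^TW$ and $\Psi(\Theta)=\mathbb E\psi(W)$. We first show that

$$
\Big|\Psi(\Theta)-\frac1s\|\Theta\|_4^4\Big|\le\frac1{20}. \tag{C2}
$$

We then use symmetry to turn this coarse estimate into an error of order $n^{-1/2}$.

#### C.2.1 The mean of the objective

By (2), for $|t|\le1$ the characteristic function of a source is

$$
e^{-t^2/2}\big(1+ct^4/24+O(r^3t^6)\big).
$$

Multiply over coordinates and use $r^2\le|c|\le3r^2$. For every unit vector $u\in\mathbb R^{sn}$, we get $\mathbb Ef(\langle u,x\rangle)=\|u\|_4^4+O(r)$.

The arguments of $f$ in $J$ are the coordinates of $A_gx$, where $A_g=O_g\otimes\Theta^T$ is orthogonal. Therefore

$$
\mathbb EJ(W,g)=\frac{\|O_g\|_4^4}{n}\cdot\frac{\|\Theta\|_4^4}{s}+O(r). \tag{C3}
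$$

The first factor is at most one, and it equals one at the identity.

#### C.2.2 Uniform deviations

Suppose that $\|O_g-O_{g'}\|\le\eta$, and put $h=r^2sn\,(J(W,g)-J(W,g'))/\eta$. We have $sn\nabla_xJ=A_g^Tf'(A_gx)$ and $|f'|,|f''|\le40r^{-2}$. It follows that

$$
|\nabla h|\le40\big(\sqrt{sn}+|x|\big).
$$

By (A2) and (A3), $\mathbb Ee^{\lambda(h-\mathbb Eh)}\le e^{C\lambda^2sn}$ for $0\le\lambda\le1/C$. Optimizing over $\lambda$, the maximum of $e^D$ such centered variables has expectation at most $C(\sqrt{snD}+D)$.

A volume argument in the operator norm gives $2^{-k}$-nets of $\{O_g\}$ with logarithmic cardinality at most $Ck\alpha n$, for $k\ge1$. Start from the identity, telescope along successive nets, and sum the preceding bound. This gives

$$
\mathbb E\max_g\big(J(W,g)-\mathbb EJ(W,g)\big)
\le\frac C{r^2}\sum_{k\ge1}2^{-k}\Big(\sqrt{\frac{k\alpha}s}+\frac{k\alpha}s\Big)
\le\frac C{\sqrt{C_0}} .
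$$

Together with (C3), this proves (C2) when $r_0$ is small and $C_0$ is large.

#### C.2.3 Recovery through symmetry

Define $p$ in the same way as $\widehat p$, with $\mathbb E\psi$ in place of $\psi$. The sources are symmetric and identically distributed, so $\Psi(\Pi\Theta)=\Psi(\Theta)$ for every signed permutation $\Pi$. Thus $v\mapsto p(Qv)$ is a quartic form invariant under signed permutations. This forces

$$
p(v)=a\sum_j\langle q_j,v\rangle^4+b|v|^4
$$

for some constants $a,b$. Subtract the spherical average of $p$ from $s^{-1}\sum_jp(q_j)$ to obtain

$$
a\Big(1-\frac3{s+2}\Big)=\int(\Psi(\Theta)-0.9)_+\Big(\frac{\|\Theta\|_4^4}s-\frac3{s+2}\Big)\,d\Theta .
$$

By (C2), the first factor of the integrand vanishes unless $\|\Theta\|_4^4/s\ge0.85$. In that case the second factor is at least $0.1$. The first factor is at least $0.025$ on the set $\{\|\Theta\|_4^4/s\ge0.975\}$, which has positive Haar measure. Hence $a\ge a_s>0$, with $a_s$ depending only on $s$.

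The function $\psi(W)$ is $40r^{-2}(sn)^{-1/2}$-Lipschitz in $x$. By the Poincaré inequality, $\zeta:=\sup_{|v|\le1}|\widehat p(v)-p(v)|$ satisfies

$$
\mathbb E\zeta\le\int\mathbb E|\psi(W)-\mathbb E\psi(W)|\,dW\le Cn^{-1/2}.
$$

Let $\Pi$ be a signed permutation nearest to $\widehat\Theta=Q^T\widehat Q$, and put $d=\|\widehat\Theta-\Pi\|_F$. Then

$$
s-\|\widehat\Theta\|_4^4=\sum_{i,j}\widehat\Theta_{ij}^2(1-\widehat\Theta_{ij}^2)\ge d^2/C_s .
$$

Near a signed permutation, this follows by keeping the terms outside its support. Elsewhere it follows by compactness.

The quartic $\widehat p-p$ is $C_s\zeta$-Lipschitz on the unit ball. Comparing the objective in Step 3 at $\widehat Q$ and at $Q\Pi$ gives $a_sd^2\le C_s\zeta d$. Therefore $\mathcal E(Q,\widehat Q)\le d\le C_s\zeta$. $\blacksquare$

### C.3 Proof of Theorem 5

Put $Y_w=\sum_iw_iY_i$, and define the invariant statistics

$$
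T(w)=\frac1n\Big[\operatorname{Tr}(Y_wY_w^T)^2-\Big(\frac1N+\frac1M\Big)\|Y_w\|_F^4\Big]-|w|^4,\qquad
S_j=\frac{\|Y_{q_j}\|_F^2-n}{\sqrt n}.
$$

Then $\widehat T$ is the form $T$ computed from $\widehat Y$.

#### C.3.1 Proof of (a)

Fix a unit vector $w$ and write $Z=Y_w$. Its entries are i.i.d., with kurtosis $c(w)=\sum_jc_j\langle q_j,w\rangle^4$. Put

$$
\Gamma(w)=\frac1n\sum_{i\ne i',\,k\ne k'}Z_{ik}Z_{i'k}Z_{i'k'}Z_{ik'} .
$$

Let $u_i$ and $v_k$ be the squared norms of the rows and columns of $Z$, with averages $\bar u$ and $\bar v$. Expanding the trace gives

$$
T(w)=\Gamma(w)+\frac1n\sum_i(u_i-\bar u)^2+\frac1n\sum_k(v_k-\bar v)^2-\frac1n\sum_{i,k}Z_{ik}^4-1 .
$$

By Chebyshev's inequality, the three normalized sums tend in probability to $2+c(w)$, $2+c(w)$ and $3+c(w)$. Hence $T(w)=\Gamma(w)+c(w)+o_P(1)$.

Consider a joint moment with $p$ factors of type $\Gamma$ and $q$ factors of type $S$. Its terms are indexed by $p$ four-cycles and $q$ marked edges in the complete bipartite graph, and carry the normalization $n^{-p-q/2}$.

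By symmetry, a term vanishes unless every edge lies on an even number of the cycles. The cycles then use at most $p$ rows and $p$ columns. If both bounds are attained, each used vertex lies on exactly two cycles, so the cycles coincide in vertex-disjoint pairs.

Likewise, each marked edge must coincide with another marked edge or lie on a cycle. There are of order $n^{q/2}$ choices only when the marked edges form distinct pairs away from the cycles.

The limiting moments are therefore given by Wick's formula. Each four-cycle occurs four times in $\Gamma$, so $\Gamma\Rightarrow2\Xi$. Jointly, the $S_j$ converge to independent $N(0,2+c_j)$ variables, which are independent of $\Xi$.

Finally, the coefficients of $T$ are tight and $\widehat\Sigma\to I$ in probability. Thus $\widehat T-T\to0$ in probability, which proves (a).

#### C.3.2 The limiting second moment

We show that the average over $G$ satisfies

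$$
\|\overline L_Q\|_2^2\longrightarrow\prod_j\big(1-c_j^2/4\big)^{-1/2}e^{c_j^2/4}. \tag{C4}
$$

Take $Q=I$, and let $L^{(d)}$ be the component of $L$ of Hermite degree $d$. Averaging over $G$ preserves degree.

*High degrees.* Replacing every $m_k$ by $4^km_k$ multiplies $L^{(d)}$ by $2^d$. The proof of (3) did not use positivity. After decreasing $r_0$ and $\delta_0$, it applies with $4r$ in place of $r$ and gives

$$
\|\overline L^{(d)}\|_2^2\le e^{Csr^4}4^{-d}.
$$

We may therefore compute the limit one degree at a time.

*Terms involving few samples.* Let $\mathcal I$ be the linear map that sends a tensor of coordinate vectors to the corresponding product of Hermite polynomials. For tensors $u,v$ of order $d$,

$$
\langle\mathcal I(u),\mathcal I(v)\rangle=\sum_{\tau}\langle u,\tau v\rangle, \tag{C5}
$$

where $\tau$ ranges over permutations of the $d$ slots.

Suppose that $f_A$ and $f_B$ have Hermite degree $d$ and bounded norm, and depend only on the samples indexed by $A$ and $B$, with $|A|,|B|\le d$. By (C5), (A5) and $\mathbb E(O_g)_{ab}^2=1/n$,

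$$
\mathbb E_g\big|\langle f_A,f_B\circ g^{-1}\rangle\big|\le\|f_A\|_2\|f_B\|_2\,\mathbb E_g\|(O_g)_{A\times B}\|^d=O(n^{-d/2}).
$$

There are $o(n^{d/4})$ sets with $|A|<d/4$. So any sum $\sum_{|A|<d/4}f_A$ of such terms has a group average of norm $o(1)$.

The density of one sample in $\mathbb R^s$ is $1+\sum_jc_jHe_4(x_j)/24$ plus terms of degree at least six. It follows that $\overline L^{(d)}\to0$ unless $d=4m$. For $d=4m$, up to a negligible sum of the kind just considered,

$$
L^{(4m)}=\frac1{m!}\,\mathcal I(\mathcal K^{\otimes m}),\qquad
\mathcal K=\mathcal K_N\otimes\mathcal K_M\otimes\sum_j\frac{c_j}{24}e_j^{\otimes4},\qquad
\mathcal K_N=\sum_{i=1}^Ne_i^{\otimes4}.
$$

*Projection onto invariants.* For a pairing $\pi$ of $d$ slots, let $\delta_\pi$ be $N^{-d/4}$ times the sum of the coordinate tensors whose indices agree on each pair. These unit tensors span the $\mathbf O(N)$-invariant tensors, and their Gram matrix tends to the identity (Collins and Śniady, 2006). Define $\delta'_\pi$ in the same way for $M$.

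For $d=4m$, we have $\langle\delta_\pi,\mathcal K_N^{\otimes m}\rangle=N^{k-m}$. Here $k$ is the number of connected components obtained by joining the $m$ blocks of four slots along $\pi$. This inner product equals one if every pair lies within a block, and otherwise tends to zero.

The invariant projection of $\mathcal K_N^{\otimes m}$ is therefore $(\sum_\pi\delta_\pi)^{\otimes m}+o(1)$, where the sum runs over the three pairings of four slots. The same holds for $M$. Put

$$
\mathsf A_j=\delta_{(12)}\otimes\delta'_{(12)}\otimes e_j^{\otimes2},\qquad
\mathsf B_j=\delta_{(12)(34)}\otimes\delta'_{(23)(41)}\otimes e_j^{\otimes4}.
$$

Up to permuting slots, three of the nine pairs of pairings give $\mathsf A_j^{\otimes2}$, and six give $\mathsf B_j$. Thus, in $L^2(\gamma)$,

$$
\overline L^{(4m)}=\frac1{m!}\,\mathcal I\Big[\Big(\sum_j\Big(\frac{c_j}8\mathsf A_j^{\otimes2}+\frac{c_j}4\mathsf B_j\Big)\Big)^{\otimes m}\Big]+o(1).
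$$

By (C5), the limiting inner product of two monomials counts the slot permutations that match both pairings and all source labels. The tensor $\mathsf A_j$ has two such symmetries, and $\mathsf B_j$ has four. So the monomials $\mathcal I(\bigotimes_j\mathsf A_j^{\otimes2a_j}\otimes\mathsf B_j^{\otimes b_j})$ are asymptotically orthogonal, and their squared norms tend to $\prod_j4^{a_j}(2a_j)!\,4^{b_j}b_j!$.

Summing over degrees gives

$$
\lim\|\overline L\|_2^2=\prod_j\Big(\sum_{a\ge0}\binom{2a}a\Big(\frac{c_j^2}{16}\Big)^a\Big)\Big(\sum_{b\ge0}\frac{(c_j^2/4)^b}{b!}\Big),
$$

which is (C4).

#### C.3.3 Proof of (b)

Write $S=(S_j)_j$, and now let $T$ and $\widehat T$ denote the vectors of values at $q_1,\dots,q_s$. Let $\mu$ be the limit law of $(S,T)$ for Gaussian data.

By Section C.3.1, the limit law under $Q$ has density $\phi=\phi_1(S)\phi_2(T)$ relative to $\mu$. Here $\phi_1$ is the product of the density ratios of $N(0,2+c_j)$ to $N(0,2)$, and

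$$
\phi_2(T)=\exp\sum_j\big(c_jT_j/4-c_j^2/8\big).
$$

Gaussian integration shows that $\int\phi^2d\mu$ equals the right side of (C4).

Put $\phi^K=(\phi_1\wedge K)(\phi_2\wedge K)$, a bounded continuous function. Since $(S,T)$ is invariant, $\mathbb E_\gamma[\overline L_Q\phi^K(S,T)]$ is the expectation of $\phi^K(S,T)$ under $Q$. Expanding the square therefore gives

$$
\lim_N\|\overline L_Q-\phi^K(S,T)\|_2^2=\int(\phi-\phi^K)^2d\mu=:\eta_K ,
$$

and $\eta_K\to0$ as $K\to\infty$. Because $\widehat T-T\to0$, the same limit holds with $\widehat T$ in place of $T$.

For Gaussian data, $\widehat Y$ is independent of $\widehat\Sigma$, and $S$ is a function of $\widehat\Sigma$. Whitening commutes with $G$, so $\Lambda_Q=\mathbb E_\gamma[\overline L_Q\mid\widehat Y]$. Conditional expectation is a contraction, and hence

$$
\limsup_N\Big\|\Lambda_Q-(\phi_2\wedge K)(\widehat T)\int(\phi_1\wedge K)\,d\mu\Big\|_2^2\le\eta_K .
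$$

Let $K\to\infty$ and use the tightness of $\widehat T$. This proves (b) under the Gaussian law. By (3) and Cauchy–Schwarz, invariant events of vanishing Gaussian probability also have vanishing probability under $Q$. $\blacksquare$
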